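# Mirrors at the Vertices: A Short Proof that Deep Neural Nets on 1-D Data are Lasso Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zeger, Wang, Mishkin, Ergen, Candès and Pilanci that converts the training of deep narrow networks on 1-D data into a Lasso problem with an explicit dictionary. The proof uses no duality. Once the weights are normalized, the output of a unit on the data is piecewise affine in its biases. Up to a constant, it is a convex combination of the outputs at the vertices of the pieces. These vertices form a complete dictionary at every depth, and for three layers they are found from two linear equations. We also show that the worst-case dictionary size for absolute value networks of depth $L$ on $N$ samples is $2^{\Theta(L^2)}N^{L-1}$ for large $N$, which corrects a previously stated dependence on depth.

## 1 Introduction

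Training a neural network is a non-convex problem, but on 1-D data it can have an exact convex description. Zeger et al. [13] established this for parallel networks with piecewise linear activations. They also found that a third layer can place breakpoints at reflections of the training samples. In this paper, we derive these results from one elementary fact about polyhedra.

Convex combinations of neurons were studied in [2, 3]. For two-layer ReLU networks on 1-D data, breakpoints can be placed at the samples [11], as in earlier work on splines [6]. Fixing an activation pattern turns a shallow training problem into a convex one over a polyhedron [1], and [10] obtained a single convex program through duality. Vertices of such polyhedra are used for training with concave losses in [4] and for a simplex-type algorithm in [5]. The closest precedent for our argument is [9], which obtains Lasso dictionaries from extreme points inside a dual constraint. Sequels to [13] treat higher-dimensional data [14] and sign activations [15].

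The proof in [13] rescales the weights and forms a semi-infinite dual problem. It then locates the maximizers of the dual constraint one bias at a time, and dualizes again. Deeper networks require further inductions on nested breakpoints. We keep the rescaling, which is standard [7, 10]. We replace the two dualizations and the breakpoint analysis by Lemma A.2, which treats all biases at once.

Given samples $\mathbf X\in\mathbb R^N$, targets $\mathbf y\in\mathbb R^N$ and $\beta>0$, the *training problem* is

$$\min_\theta\ \tfrac12\|f(\mathbf X;\theta)-\mathbf y\|_2^2+\beta R(\theta), \tag{1.1}$$

where the network $f$ and weight penalty $R$ are defined in Section 2. The *Lasso problem* is

$$\min_{\mathbf z,\xi}\ \tfrac12\|\mathbf A\mathbf z+\xi\mathbf 1-\mathbf y\|_2^2+\tilde\beta\|\mathbf z\|_1. \tag{1.2}$$

The columns of $\mathbf A$ are the vectors $\phi_i(\mathbf X)$, where the *features* $\phi_i:\mathbb R\to\mathbb R$ form a finite *dictionary* that does not depend on $\mathbf y$. The two problems are *equivalent* if the following holds for every Lasso solution $(\mathbf z^*,\xi^*)$. Whenever the network has at least $\|\mathbf z^*\|_0$ units, the optimal values agree and $\xi^*+\sum_i z_i^*\phi_i$ is an optimal network.

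Section 2 describes the architectures and Section 3 states the results. Appendix A proves the main theorem, and Appendices B and C prove the remaining results.

### 1.1 Contributions

- We give a primal proof of the main theorem of [13], which identifies the complete libraries (Theorem 3.2). Its only outside ingredients are the AM–GM inequality and the Minkowski–Weyl theorem.
- The same argument gives complete dictionaries for arbitrary depth and for symmetrized networks (Theorem 3.4). Reflection features, ReLU saturation and the sign dictionaries each take one more paragraph.
- We recover the bound $O(N^{L-1})$ on the number of features at each depth. The more specific bound $O(N^{L-1}2^LL!)$ in [13] cannot hold uniformly in $L$ (Proposition 3.7).

### 1.2 Notation

The samples are $x_1>\dots>x_N$, with $N\ge2$. Scalar functions act on vectors entrywise, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$. The norm of a weight matrix is its Frobenius norm. Statement numbers in [13] refer to the arXiv version.

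## 2 Network architectures

A *leaky ReLU* is a function with $\sigma(t)=a^+t$ for $t\ge0$ and $\sigma(t)=a^-t$ for $t\le0$, where $a^+\ne a^-$. This includes ReLU and the absolute value. The *step activations* are the threshold and the sign. Both equal $1$ for $t\ge0$, and for $t<0$ they equal $0$ and $-1$, respectively.

A *unit* of depth $L\ge2$ is a scalar function $u=h_{L-1}$, where

$$h_0(x)=x,\qquad h_l(x)=\sigma\big(h_{l-1}(x)W_l+b_l\big),\quad 1\le l\le L-1 .$$

The unit is *deep narrow* if every layer has one neuron. It is *symmetrized* if $\sigma$ is a leaky ReLU, $L=3$, the first layer has two neurons, and within each of $W_1$ and $W_2$ the two entries have equal magnitude.

A *network* is an external bias $\xi$ plus a sum of $m$ terms, each with its own unit. The penalty $R$ is the total cost of the terms.

- For a leaky ReLU, a term is $\alpha u$ and costs $\frac1L\big(|\alpha|^L+\sum_l\|W_l\|^L\big)$.
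- For a step activation, a term is $\alpha\gamma u$, with a trainable amplitude $\gamma$, and costs $\frac12(\alpha^2+\gamma^2)$. As in [13], inner parameters are not penalized, so inner amplitudes can be absorbed into the weights.

Leaky ReLU units are always deep narrow or symmetrized. Such a unit is *normalized* if all its weights are $\pm1$. Every step unit counts as normalized. We set $\kappa=2$ for symmetrized networks and $\kappa=1$ otherwise, and use $\tilde\beta=\kappa\beta$ in (1.2).

## 3 Main results

### 3.1 Deep narrow and symmetrized networks

We begin with the library of [13].

**Definition 3.1 (deep library).** Consider units whose weights are all $\pm1$. A *data feature* is such a unit in which the pre-activation of each neuron vanishes at some sample.

For deep narrow units with $L=3$ and $a^+a^-<0$, a *midpoint feature* is one whose second pre-activation vanishes at some sample and whose first bias is

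$$b_1=-W_1\,\frac{a^+x_j-a^-x_k}{a^+-a^-},\qquad\text{where } W_1x_j\ge W_1x_k. \tag{3.1}$$

The *deep library* consists of the data features and the midpoint features.

For the absolute value, the fraction in (3.1) is $(x_j+x_k)/2$. The main theorem, [13, Theorem 3.12], is the following.

**Theorem 3.2 (complete libraries).** *Consider a deep narrow network with either a leaky ReLU activation and $L\in\{2,3\}$, or a step activation and $L=2$. Its training problem is equivalent to the Lasso problem whose dictionary is the deep library. For step activations, the equivalence also holds when $\xi$ is fixed to $0$ in both problems.*

To go beyond three layers, we describe where these features come from. Let $\sigma$ be a leaky ReLU and fix normalized weights. Number the neurons of the unit $\nu=1,\dots,M$, layer by layer, and collect their biases in $\mathbf b\in\mathbb R^M$.

A *pattern* $s$ assigns a sign $s_{\nu,n}$ to each neuron $\nu$ and sample $x_n$. Run the unit on $x_n$, replacing the activation at each neuron $\nu$ by multiplication by $a^{s_{\nu,n}}$. The resulting pre-activations $t^s_{\nu,n}(\mathbf b)$ are affine in $\mathbf b$. Define the *cell*

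$$P_s=\{\mathbf b:\ s_{\nu,n}\,t^s_{\nu,n}(\mathbf b)\ge0\ \text{ for all }\nu,n\}.$$

By induction on the layer, the $t^s_{\nu,n}$ are the true pre-activations on $P_s$. Likewise, every $\mathbf b$ lies in the cell given by the signs of its true pre-activations. A *vertex* of $P_s$ is a point of $P_s$ at which $M$ of the $t^s_{\nu,n}$, with linearly independent gradients, vanish.

**Definition 3.3 (vertex library).** The *vertex library* consists of the normalized units whose bias vector is a vertex of some cell.

This library is finite, and it can be listed by solving $M\times M$ linear systems.

**Theorem 3.4 (all depths).** *Let $\sigma$ be a leaky ReLU. For deep narrow networks of any depth, and for symmetrized networks, the training problem is equivalent to the Lasso problem whose dictionary is the vertex library. This library contains every data feature. In the deep narrow case it has at most $2^{L(L-1)}N^{L-1}$ elements.*

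Theorem 3.4 and the next two results give the equivalences and reflection features of [13, Theorems 3.2, 3.4, 3.5, 3.7 and 3.13] for continuous activations.

**Corollary 3.5 (reflections).** *For $\sigma(t)=|t|$, the deep narrow library of depth $L$ contains every function $\phi_L$ given by*

$$\phi_1(x)=x,\qquad \phi_{l+1}(x)=|\phi_l(x)-\phi_l(x_{j_l})|.$$

*For $L=2$ the dictionary matrix is $\mathbf A_{n,j}=|x_n-x_j|$. For $L=3$ there are features with breakpoints at reflections $2x_j-x_k$, and for $L=4$ at reflections of reflections. The symmetrized ReLU library has features with breakpoints at $x_j+x_k-x_i$.*

**Proposition 3.6 (ReLU saturation).** *For deep narrow ReLU networks of any depth $L\ge3$, the $\binom N2$ capped ramps $(x-x_k)_+-(x-x_j)_+$, with $x_k<x_j$, form a dictionary for an equivalent Lasso problem.*

In contrast, the absolute value requires an exponent quadratic in the depth.

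**Proposition 3.7 (dictionary size).** *Consider deep narrow networks with $\sigma(t)=|t|$ and $L\ge3$. For every sufficiently large $N$ there are $N$ samples with the following property. Any dictionary for which (1.1) and (1.2) are equivalent for all $\mathbf y$ has at least $c_LN^{L-1}$ features, where*

$$c_L=\frac{2^{D(D-1)-3}}{3^{D(D+1)/2}\,D!},\qquad D=L-1.$$

Since $c_L=(2/\sqrt3)^{L^2}2^{-O(L\log L)}$, the count $O(N^{L-1}2^LL!)$ in [13, Theorem 3.7] is valid only if its implied constant depends on $L$. In that form it follows from Theorem 3.4. None of the equivalence proofs uses Proposition 3.7.

**Remark 3.8 (conventions).** Our statements differ from the printed ones in [13] in three details.

1. For step activations, [13] sets $\xi=0$ in the Lasso problem. The network must then have $\xi=0$ too, since otherwise $\mathbf y=\mathbf 1$ gives training value zero and a positive Lasso value. We prove both consistent versions.
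2. Formula (3.1) is the bias derived in the proof in [13]. The definition printed there has a sign slip.
3. For symmetrized units with weights $\pm1$, the rescaling gives $\tilde\beta=2\beta$, whereas [13] prints $\beta/2$.

### 3.2 Deep networks with sign activation

Let $L\ge3$. A *rectangular* unit has $K$ neurons in each of the layers $1,\dots,L-2$. In a *tree* unit, each neuron of layer $l+1$ reads its own group of $k_l$ neurons of layer $l$, and we set $K=k_1\cdots k_{L-2}$. In both cases the first layer has $K$ neurons. A vector $\mathbf h\in\{\pm1\}^N$ *switches* at $n$ if $h_n\ne h_{n-1}$. The next result is [13, Theorem 3.17].

**Theorem 3.9.** *For rectangular and tree networks with sign activation, the training problem is equivalent to the Lasso problem whose columns are the vectors in $\{\pm1\}^N$ that start with $1$ and switch at most $K$ times. The bias $\xi$ may be free in both problems or zero in both.*

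## 4 Conclusion

On 1-D data, normalization leaves finitely many choices for the weights of a deep narrow or symmetrized unit. The remaining parameters are biases, and these enter piecewise affinely, so the Lasso features can be taken at vertices. Data features arise when every neuron vanishes at a sample. Midpoint features arise when one neuron vanishes at two samples. The equivalence proofs never use the form of the loss, so they apply to any loss that depends only on the predictions at the samples.

## Appendix A. Proof of the main theorem

The first lemma reduces equivalence to a statement about a single unit.

**Lemma A.1.** *Let the dictionary consist of normalized units. Suppose that every normalized unit $u$ satisfies*

$$u(\mathbf X)=\mathbf A\boldsymbol\lambda+c\mathbf 1\quad\text{for some }\boldsymbol\lambda, c\text{ with }\|\boldsymbol\lambda\|_1\le1. \tag{A.1}$$

*Then (1.1) and (1.2) are equivalent. If one can always take $c=0$ and $\sigma$ is a step activation, they are also equivalent with $\xi=0$.*

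*Proof.* Consider a leaky ReLU term $\alpha u$. If some $W_l$ is zero, the term is constant and can be absorbed into $\xi$. Otherwise write $W_l=\rho_lS_l$, where $\rho_l>0$ and $S_l$ has entries $\pm1$, so that $\prod_l\|S_l\|=\kappa$. By positive homogeneity, $\alpha u=z\bar u$. Here $z=\alpha\prod_l\rho_l$, and $\bar u$ is the normalized unit with weights $S_l$ and biases $b_l/(\rho_1\cdots\rho_l)$.

By AM–GM, the term costs at least $|\alpha|\prod_l\|W_l\|=\kappa|z|$. Conversely, any $z\bar u$ is realized at cost exactly $\kappa|z|$ by taking $|\alpha|=\|W_l\|=(\kappa|z|)^{1/L}$. Both statements also hold for step terms, with $z=\alpha\gamma$ and equality at $|\alpha|=|\gamma|$.

Thus every network has the form $\xi+\sum_iz_i\bar u_i$ with $R\ge\kappa\sum_i|z_i|$. Apply (A.1) to each $\bar u_i$. The Lasso point $\big(\sum_iz_i\boldsymbol\lambda_i,\ \xi+\sum_iz_ic_i\big)$ has the same predictions and no larger penalty. So the Lasso value is at most the training value. The network $\xi^*+\sum_iz_i^*\phi_i$ attains the Lasso value, because it can be realized with $\|\mathbf z^*\|_0$ nonzero terms and $R=\kappa\|\mathbf z^*\|_1$. ∎

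We use the Minkowski–Weyl theorem in the following form [12, Chapter 8]. *Let $P\subset\mathbb R^M$ be defined by finitely many weak affine inequalities whose gradients span $\mathbb R^M$. Then every $\mathbf b\in P$ is a convex combination of vertices of $P$ plus a vector $\mathbf r$ such that $\mathbf b+\tau\mathbf r\in P$ for all $\tau\ge0$.*

**Lemma A.2.** *For a leaky ReLU, the vertex library satisfies (A.1).*

*Proof.* Fix normalized weights, and write $U(\mathbf b)=u(\mathbf X)$ for the unit with biases $\mathbf b$. Given $\mathbf b$, choose a cell $P_s$ containing it.

Each $t^s_{\nu,n}$ equals the bias of neuron $\nu$ plus a function of earlier biases. The gradients of $t^s_{1,1},\dots,t^s_{M,1}$ therefore form a triangular matrix with unit diagonal, and so they span $\mathbb R^M$. Write $\mathbf b=\sum_i\lambda_i\mathbf v_i+\mathbf r$ as in the Minkowski–Weyl theorem. On $P_s$ the map $U$ agrees with an affine map, with linear part $J$, say. Hence

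$$U(\mathbf b)=\sum_i\lambda_iU(\mathbf v_i)+J\mathbf r,\qquad U(\mathbf b+\tau\mathbf r)=U(\mathbf b)+\tau J\mathbf r\quad(\tau\ge0).$$

The unit is Lipschitz in $x$, with a constant that does not depend on the biases. So the difference between any two entries of $U(\mathbf b+\tau\mathbf r)$ stays bounded as $\tau\to\infty$. This forces $J\mathbf r=c\mathbf 1$, and the first identity becomes (A.1). ∎

*Proof of Theorem 3.2.* For a leaky ReLU, by Lemmas A.1 and A.2, it suffices to show that the deep library contains the vertex library. If $L=2$, a vertex satisfies $W_1x_j+b_1=0$ for some $j$, so it gives a data feature.

If $L=3$, the pre-activations on a cell are

$$t_{1,n}=W_1x_n+b_1,\qquad t_{2,n}=W_2\,a^{s_{1,n}}\,t_{1,n}+b_2 .$$

Their gradients are $(1,0)$ and $(W_2a^{\pm},1)$. At a vertex, two of them with different gradients vanish, so at least one $t_{2,n}$ vanishes. If some $t_{1,n}$ vanishes too, we have a data feature.

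Otherwise $t_{2,j}=t_{2,k}=0$ for some $j,k$ with $t_{1,j}>0>t_{1,k}$. Subtracting gives $a^+t_{1,j}=a^-t_{1,k}$. The slopes are not both zero, so this forces $a^+a^-<0$. Solving for $b_1$ gives (3.1), and we have a midpoint feature.

For a step activation with $L=2$, the set $\{n:W_1x_n+b_1\ge0\}$ is an initial or final segment of $\{1,\dots,N\}$. If it is nonempty, then $u(\mathbf X)=\sigma(\pm(\mathbf X-x_j\mathbf 1))$ for some $j$. If it is empty, then $u(\mathbf X)$ is $\mathbf 0$ or $-\sigma(\mathbf X-x_N\mathbf 1)$. In each case (A.1) holds with $c=0$. ∎

## Appendix B. Proofs for deeper and wider networks

*Proof of Theorem 3.4.* The equivalence follows from Lemmas A.1 and A.2. A data feature has a vanishing pre-activation at each neuron. The corresponding gradients form a triangular matrix with unit diagonal, so its bias vector is a vertex.

For the count, fix one of the $2^{L-1}$ choices of weights. The function $t^s_{l,n}$ is determined by $l$, $n$ and the signs $s_{1,n},\dots,s_{l-1,n}$. So there are fewer than $2^{L-1}N$ such functions, and each vertex is determined by $L-1$ of them. ∎

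*Proof of Corollary 3.5.* Each $\phi_L$ is a data feature, and the case $L=2$ is Theorem 3.2. For $L\ge2$, the function $\phi_L$ is nonnegative with slopes $\pm1$, so its zeros are breakpoints. It is also symmetric about $x_{j_1}$.

Since $\phi_3$ vanishes at $x_{j_2}$, it vanishes at $2x_{j_1}-x_{j_2}$. If $x_{j_1}\le x_{j_3}<x_{j_2}$, then $\phi_3(x)=|x-x_{j_2}|$ for $x\ge x_{j_1}$. Hence $\phi_4$ vanishes at $2x_{j_2}-x_{j_3}$ and at the reflection of that point about $x_{j_1}$.

Finally, for $x_i<x_k\le x_j$, the symmetrized ReLU library contains the data feature

$$\big((x-x_j)_++(x_k-x)_+-(x_k-x_i)\big)_+=(x_i-x)_++\big(x-(x_j+x_k-x_i)\big)_+ .\qquad∎$$

*Proof of Proposition 3.6.* On $I=[x_N,x_1]$, consider the continuous functions that have slope $1$ or $-1$ on one subinterval, possibly a point, and are constant on each side of it. This class contains $x$ and is closed under $g\mapsto\pm g+b$ and $g\mapsto g_+$. So on $I$, every normalized unit equals $c+(x-p)_+-(x-q)_+$ for some $c\in\mathbb R$ and $p,q\in I$.

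The vector $(\mathbf X-p\mathbf 1)_+-(\mathbf X-q\mathbf 1)_+$ is affine in $(p,q)$ on each rectangle $[x_{j+1},x_j]\times[x_{k+1},x_k]$. It is therefore a convex combination of its values at the corners. Each of these is zero or, up to sign, one of the listed ramps evaluated on $\mathbf X$. This proves (A.1).

For $p<q$, the ramp equals $\big(q-p-(q-x)_+\big)_+$, which is a normalized unit of depth $3$. Further layers with weight $1$ and bias $0$ leave it unchanged. Now apply Lemma A.1. ∎

*Proof of Theorem 3.9.* For any step architecture, deep narrow ones included, there are finitely many vectors $u(\mathbf X)$. By Lemma A.1, these vectors, taken up to sign, give an equivalent Lasso problem. We identify them by counting switches, as in [13].

Each first-layer neuron switches at most once, and the output can switch only where one of them does. So the output has at most $K$ switches.

Conversely, one neuron produces any sign vector with at most one switch. Suppose $\mathbf h$ has at most $kp$ switches. Split them into $k$ groups, possibly empty, of at most $p$ consecutive switches. Consecutive jumps alternate in sign, so there is $\mathbf h^i\in\{\pm1\}^N$ whose jumps are exactly those of $\mathbf h$ in group $i$. Then $\mathbf h-\sum_i\mathbf h^i$ is a constant vector $c\mathbf 1$, and $\mathbf h=\sigma(\sum_i\mathbf h^i+c\mathbf 1)$.

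Induction on depth now handles trees. For rectangular units, take $p=1$ and $k=K$, and copy the result through the later layers using $\sigma(\mathbf h)=\mathbf h$. ∎

## Appendix C. Proof of Proposition 3.7

Since $|wt+b|=|t+wb|$ for $w=\pm1$, the normalized units are the functions

$$v_{\mathbf b}(x)=\big|\cdots\big||x-b_1|-b_2\big|\cdots-b_D\big|,\qquad\mathbf b\in\mathbb R^D.$$

Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $C=\operatorname{conv}\{\pm\pi v_{\mathbf b}(\mathbf X):\mathbf b\in\mathbb R^D\}$.

**Every dictionary contains the extreme points.** For $\mathbf y\perp\mathbf 1$, the Lasso value equals $\frac12\|\mathbf y\|_2^2$ exactly when $\|\mathbf A^T\mathbf y\|_\infty\le\beta$. So the optimal values determine the polar of $\operatorname{conv}\{\pm\pi\mathbf A_i\}$ in $\mathbf 1^\perp$. A closed convex set containing the origin is determined by its polar [8, Theorem 14.5]. For the vertex library this hull is $C$, by Lemma A.2. Hence it is $C$ for every equivalent dictionary, and each extreme point of $C$ has the form $\pm\pi\mathbf A_i$. It remains to find many extreme points.

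**Units with the most breakpoints.** The breakpoints of $v_{\mathbf b}$ are $b_1$ and the points $b_1\pm t$, where $t$ is a positive breakpoint of $v_{(b_2,\dots,b_D)}$. Induction on $D$ gives two facts.

- There are at most $2^D-1$ breakpoints, with equality exactly when $b_l>\sum_{k>l}b_k$ for all $l\ge2$. In that case we call $\mathbf b$ *full*.
- If $\mathbf b$ is full, its local minima from left to right are the points $\mathbf e\cdot\mathbf b$, where $\mathbf e$ runs through $\mathcal E=\{1\}\times\{\pm1\}^{D-1}$ in lexicographic order.

Let $B=\prod_{l=1}^D(3^{-l},2\cdot3^{-l})$. For $\mathbf b\in B$ we have $b_l-\sum_{k>l}b_k>3^{-D}$ for all $l$, and $\sum_lb_l<1-3^{-D}$. So $\mathbf b$ is full. By the same recursion, its breakpoints cut $[0,1]$ into $2^D$ pieces, each longer than $3^{-D}$.

Take $N\ge3^{D+1}$. Choose samples that are linearly independent over $\mathbb Q$, with one in each interval $(\frac{n-1}N,\frac nN)$. Each piece then has at least two samples in its interior. Let $V$ be the set of $\mathbf b\in B$ for which all entries of $E\mathbf b$ are samples, for some invertible $D\times D$ matrix $E$ with rows in $\mathcal E$.

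**The points of $V$ give distinct extreme points.** Let $\mathbf b\in V$, with matrix $E$. Suppose that $g=\pm v_{\mathbf b'}$ has positive weight in a convex combination representing $\pi v_{\mathbf b}(\mathbf X)$. All the functions in the combination are $1$-Lipschitz. So on every gap between consecutive samples where $v_{\mathbf b}$ is affine, $g$ has the same slope $\pm1$ throughout.

Each of the $2^D$ pieces contains such a gap, and the slopes alternate, starting with $-1$. Hence $\mathbf b'$ is full, $g=+v_{\mathbf b'}$, and $g$ has exactly one breakpoint between the gaps of any two adjacent pieces. If the $j$th breakpoint of $v_{\mathbf b}$ is a sample, then $v_{\mathbf b}$ is affine on both neighboring gaps, so that sample is also the $j$th breakpoint of $g$. Therefore $E\mathbf b'=E\mathbf b$, and so $\mathbf b'=\mathbf b$.

It follows that the points $\pi v_{\mathbf b}(\mathbf X)$, for $\mathbf b\in V$, are extreme in $C$ and distinct up to sign. Every equivalent dictionary thus has at least $|V|$ features.

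**Counting $V$.** There are $2^{D-1}$ choices for the first row of $E$. Subtract it from the other rows, halve them, and delete their first entries. Modulo $2$, each binary matrix of order $D-1$ arises exactly once in this way. A fraction $\prod_{k=1}^{D-1}(1-2^{-k})>\frac14$ of these are invertible modulo $2$, and then $E$ is invertible. So there are at least $2^{D(D-1)-2}$ invertible matrices $E$.

For each of them $|\det E|\ge1$, so the parallelepiped $EB\subset(0,1)^D$ has volume at least $3^{-D(D+1)/2}$. Each grid cube of side $1/N$ contains one $D$-tuple of samples. So for large $N$, the set $EB$ contains at least $\frac12\,3^{-D(D+1)/2}N^D$ such tuples, and each gives a point of $V$.

Finally, for $\mathbf b\in V$ the numbers $\mathbf e\cdot\mathbf b$ are distinct and lie in a rational vector space of dimension at most $D$. So at most $D$ of them are samples, and $\mathbf b$ determines $E$ up to the order of its rows. Each point of $V$ has therefore been counted at most $D!$ times, which gives $|V|\ge c_LN^D$. ∎
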